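# Inheritance of Restricted \(p\)-Isometry Properties in Partially Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

We ask whether the restricted \(p\)-isometry property, \(p\in(0,1]\), survives the elimination of the \(r\) columns that multiply the dense part of a signal. For a matrix with this property at order \(s\), we show that the best elimination increases the distortion at order \(k\) by a factor of order at most \(\max\{1,rk/s\}^{1-p/2}\), and that this is sharp. Hence order \(rk\) is necessary and sufficient to guarantee the partial property, whereas order \(r+k\) suffices for the ordinary restricted isometry property.

## 1. Introduction

In partially sparse signal recovery (PSSR), one observes \(b=A_1x+A_2y\), where \(x\) is sparse and \(y\in\mathbb R^r\) is arbitrary; see [1–3]. The usual analysis removes \(y\) by applying the orthogonal projection \(B\) onto \(\mathcal R(A_2)^\perp\). For the restricted isometry property (RIP), this costs nothing. Bandeira et al. [1] proved that if \(A=[A_1,A_2]\) has the RIP of order \(r+k\), then \(BA_1\) has the RIP of order \(k\) with the same constant. A related result on interference cancellation appears in [4].

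Chartrand and Staneva [5] introduced the \(p\)-RIP, in which the measurements are evaluated in \(l_p\). Bi, Kong, and Xiu [6] defined the partial \(p\)-RIP as the \(p\)-RIP of \(BA_1\) and showed that it guarantees PSSR by partial \(l_p\) minimization. Later recovery bounds with support information, such as [7], use the ordinary RIP. Cahill et al. [8] showed that the null space property does not imply the RIP even after row operations, and Dirksen et al. [9] studied the gap between mixed-norm RIPs and recovery.

This leaves a basic question, which to our knowledge has not been considered: does the \(p\)-RIP of \(A\) imply its partial \(p\)-RIP? Since orthogonal projections are not adapted to \(l_p\), we allow \(B\) to be replaced by any matrix that annihilates \(A_2\). The answer is negative even then. The worst-case loss from order \(s\) to order \(k\) is of order \(\max\{1,rk/s\}^{1-p/2}\), with constants independent of \(p\). At the classical order \(s=r+k\), it is of order \(\min\{r,k\}^{1-p/2}\).

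The tools come from Banach space theory. For \(p=1\), the Kadets–Snobar theorem bounds the loss by \(1+\sqrt r\), and our upper bound is close in spirit to Maurey's extension theorem with type constants computed on few vectors; see [10]. For \(p<1\), we show that no single projection gives a bound independent of the size of \(A\). We instead stack many least-squares residuals, constructed by a change of density in the manner of Maurey [11] and the sparsification theorem of [12]. Related uses of least squares on few coordinates appear in \(l_p\) subset selection [13]. The lower bound uses the subspaces of Kashin [14] and Garnaev and Gluskin [15].

Section 2 contains the definitions and the results that we quote. In Section 3, we prove the two bounds and apply them to the recovery condition of [6]. Section 4 states what remains open.

## 2. Preliminaries

Throughout, \(0<p\le1\) and \(q=p/2\). Let \(A=[A_1,A_2]\in\mathbb R^{M\times N}\), where \(A_2\in\mathbb R^{M\times r}\) has full column rank and \(r\ge1\). The partial \(l_p\) minimization problem is
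\[
\min\|x\|_p^p\quad\text{s.t. } A_1x+A_2y=b. \tag{1}
\]
We use a form of the \(p\)-RIP that does not depend on normalization.

**Definition 1.** For a matrix \(\Phi\), let \(\alpha_k(\Phi)\) and \(\beta_k(\Phi)\) be the minimum and maximum of \(\|\Phi x\|_p^p\) over all \(k\)-sparse \(x\) with \(\|x\|_2=1\). The *distortion of order \(k\)* is \(\kappa_k(\Phi)=\beta_k(\Phi)/\alpha_k(\Phi)\), with \(\kappa_k(\Phi)=\infty\) if \(\alpha_k(\Phi)=0\).

If \(\kappa_k<\infty\), the restricted \(p\)-isometry constant [5] of the best scalar multiple of \(\Phi\) is \((\kappa_k-1)/(\kappa_k+1)\).

**Definition 2.** An *eliminator* for \(A\) is a matrix \(W\), with any number of rows, such that \(WA_2=0\).

The eliminator of [1, 6] is \(B=I-A_2(A_2^TA_2)^{-1}A_2^T\). The matrices \(WA_1\) are exactly those whose kernels contain \(\{x:A_1x\in\mathcal R(A_2)\}\). They therefore describe all linear systems in \(x\) alone that can be derived from the measurements.

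**Theorem 3** (see [6, Theorem 6]). *Let \(b=A_1x+A_2y\) with \(x\) \(k\)-sparse. If, for an eliminator \(W\) and some \(a>1\) with \(ak\) an integer,*
\[
\kappa_{(a+1)k}(WA_1)<a^{1-p/2}, \tag{2}
\]
*then \((x,y)\) is the unique minimizer of (1).*

This is stated in [6] for \(W=B\), but its proof uses only \(BA_2=0\). We also need the following two results.

**Theorem 4** (see [12, Theorem 3.1], with \(d=4\)). *Let \(\nu_1,\dots,\nu_M>0\) and let \(F\) be a subspace of \(\mathbb R^M\). There are \(\mu_i\ge0\), at most \(4\dim F\) of them nonzero, such that*
\[
\sum_i\nu_if_i^2\le\sum_i\mu_if_i^2\le9\sum_i\nu_if_i^2\qquad(f\in F). \tag{3}
\]

**Theorem 5** (see [14, 15] and [16, Chapters 9–10]). *There is an absolute constant \(c_0>0\) such that, for \(1\le r<n\), a standard Gaussian matrix \(U\in\mathbb R^{n\times r}\) satisfies, with probability at least \(9/10\),*
\[
\|w\|_1^2\ge\frac{c_0r}{\ln(en/r)}\|w\|_2^2\qquad(w\in\ker U^T). \tag{4}
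\]

We will often use the triangle inequality for \(\|\cdot\|_p^p\). Hölder's inequality gives
\[
\|w\|_1^{2-p}\le\|w\|_p^p\,\|w\|_2^{2-2p}. \tag{5}
\]
The same inequality for a standard Gaussian variable \(g\) shows that \(\gamma_p:=\mathbb E|g|^p\ge2/\pi\).

## 3. Main Results

We first bound the loss from above. The proof needs a truncation lemma of Hoffmann-Jørgensen type.

**Lemma 6.** *Let \(Z^{(1)},\dots,Z^{(t)}\) be independent copies of a random variable \(Z\ge0\). If \(\mathbb E(\sum_jZ^{(j)})^q\le1/4\), then*
\[
\mathbb E\min\{Z,1\}\le\frac1{2t},\qquad \mathbb E\,Z^q\mathbf 1_{\{Z>1\}}\le\frac1{2t}. \tag{6}
\]

*Proof.* Since \(1-e^{-z}\le z^q\), we have \((\mathbb Ee^{-Z})^t\ge3/4\). Hence
\[
(1-e^{-1})\,\mathbb E\min\{Z,1\}\le1-\mathbb Ee^{-Z}\le\frac{\ln(4/3)}t,
\]
which gives the first inequality.

In particular, \(\mathbb P(Z>1)\le1/(2t)\), so \(\mathbb P(Z\le1)^{t-1}\ge1/2\). Restricting the expectation to the event that exactly one copy exceeds \(1\), we obtain
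\[
\frac14\ge\frac t2\,\mathbb E\,Z^q\mathbf 1_{\{Z>1\}}.
\]
This is the second inequality. ∎

**Theorem 7.** *Let \(k\ge1\), \(s\ge r+k\), and \(\kappa_s(A)<\infty\). There is an eliminator \(W\), with \(\ker W=\mathcal R(A_2)\), such that*
\[
\kappa_k(WA_1)\le\left[16+60\left(\frac{rk}{s}\right)^{1-p/2}\right]\kappa_s(A). \tag{7}
\]
*For \(p=1\), \(W\) can be chosen to be a projection.*

*Proof.* Write \(E=\mathcal R(A_2)\), \(\beta=\beta_s(A)\), \(t=\lfloor s/k\rfloor\), and
\[
C_*=\beta\left[15+60(rk/s)^{1-q}\right].
\]
Let \(S\) be the compact set of \(k\)-sparse unit vectors in \(\mathbb R^{N-r}\). We first show that, for every random vector \(X\) with values in \(S\), there is a fixed linear projection \(P\) onto \(E\) with
\[
\mathbb E\|PA_1X\|_p^p<C_*. \tag{8}
\]

Take copies \(X_1,\dots,X_t\) of \(X\) and standard Gaussian variables \(g_1,\dots,g_t\), all independent. The vector \(Y=t^{-1/2}\sum_jg_jX_j\) is \(s\)-sparse, and \(\mathbb E\|Y\|_2^2=1\). Put
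\[
m_i=\mathbb E\Big(\frac1t\sum_j(A_1X_j)_i^2\Big)^q.
\]
Integrating over the Gaussian variables first gives
\[
\gamma_p\sum_im_i=\mathbb E\|A_1Y\|_p^p\le\beta\,\mathbb E\|Y\|_2^p\le\beta.
\]
As \(4/\gamma_p<7\), we can choose \(\lambda_i>0\) with \(\lambda_i^p\ge4m_i\) and \(\sum_i\lambda_i^p=7\beta\). By Lemma 6, each variable
\[
Z_i=\frac{(A_1X)_i^2}{t\lambda_i^2}
\]
satisfies (6).

Apply Theorem 4 with \(\nu_i=\lambda_i^p/(7\beta)\) to the space spanned by \((1,\dots,1)\) and the vectors \((f_i/\lambda_i)_i\), \(f\in E\). At most \(4(r+1)\le8r\) of the weights \(\mu_i\) are nonzero. Applying (3) to the constant vector gives \(\sum_i\mu_i\le9\). Thus, by Hölder's inequality,
\[
\sum_i\mu_i^q\le9^q(8r)^{1-q}. \tag{9}
\]

Define \(|f|_\mu^2=\sum_i\mu_if_i^2/\lambda_i^2\) on \(\mathbb R^M\). By (3), this seminorm is a norm on \(E\). Let \(P\) be the corresponding least-squares projection onto \(E\), so that \(|Pf|_\mu\le|f|_\mu\). Jensen's inequality and (3) give
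\[
\|Pf\|_p^p=7\beta\sum_i\nu_i\left|\frac{(Pf)_i}{\lambda_i}\right|^p\le7\beta\,|Pf|_\mu^p\le7\beta\,|f|_\mu^p. \tag{10}
\]
Now \(|A_1X|_\mu^2=t\sum_i\mu_iZ_i\). We separate the terms with \(Z_i\le1\) from those with \(Z_i>1\) and use the concavity and subadditivity of \(z^q\). By (6) and (9),
\[
\begin{aligned}
\mathbb E|A_1X|_\mu^p
&\le\Big(t\sum_i\mu_i\,\mathbb E\min\{Z_i,1\}\Big)^q+t^q\sum_i\mu_i^q\,\mathbb E\,Z_i^q\mathbf 1_{\{Z_i>1\}}\\
&\le(9/2)^q+\tfrac12\,9^q(8r/t)^{1-q}\\
&\le\sqrt{9/2}+\sqrt{72}\,(rk/s)^{1-q}.
\end{aligned} \tag{11}
\]
The last line uses \(t\ge s/(2k)\) and \(q\le1/2\). Together, (10) and (11) prove (8).

Next consider, in \(C(S)\), the convex hull of the functions \(x\mapsto\|PA_1x\|_p^p\), where \(P\) runs over the projections onto \(E\). Suppose that it missed the open convex set of functions that are everywhere smaller than \(C_*\). The separation theorem would then give a probability measure on \(S\) under which every member of the hull has mean at least \(C_*\), contradicting (8). Hence there are finitely many projections \(P_j\) and weights \(\omega_j>0\), with sum \(1\), such that
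\[
\sum_j\omega_j\|P_jA_1x\|_p^p<C_*\qquad(x\in S). \tag{12}
\]

Let \(W\) be the vertical stack of the matrices \(\omega_j^{1/p}(I-P_j)\). Its kernel is \(E\). For \(x\in S\), the triangle inequality and (12) give
\[
\|WA_1x\|_p^p=\sum_j\omega_j\|(I-P_j)A_1x\|_p^p\le\beta+C_*.
\]
On the other hand, \((I-P_j)A_1x=A_1x+A_2y_j\) for some \(y_j\). The vector \((x,y_j)\) is \(s\)-sparse and has Euclidean norm at least \(1\), so \(\|WA_1x\|_p^p\ge\alpha_s(A)\). This proves (7).

For \(p=1\), the same two estimates hold for the projection \(W=I-\sum_j\omega_jP_j\). ∎

To show that (7) is sharp, we need Gaussian estimates that are uniform in \(p\). The Wasserstein distance between two laws is the minimum of \(\mathbb E|\xi-\xi'|\) over their couplings. For \(f\in\mathbb R^m\) and \(\tau\ge0\), let \(d(f,\tau)\) be this distance between the law of a uniformly chosen entry of \(f\) and \(N(0,\tau^2)\). The function \(d\) is positively homogeneous, and
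\[
|d(f,\tau)-d(f',\tau')|\le\frac{\|f-f'\|_1}m+|\tau-\tau'|,\qquad\frac{\|f\|_1}m\le\tau+d(f,\tau). \tag{13}
\]

**Lemma 8.** *Let \(0<\varepsilon\le1/2\).*

*(i) If the law of \(\xi\) is within Wasserstein distance \(\varepsilon\) of \(N(0,1)\), then \(\big|\mathbb E|\xi|^p-\gamma_p\big|\le2\sqrt\varepsilon\).*

*(ii) There is an absolute constant \(C_0\) with the following property. If \(1\le K\le D\) and \(m\ge C_0\varepsilon^{-2}K\ln(eD/(\varepsilon K))\), then, with probability at least \(9/10\), a standard Gaussian \(G\in\mathbb R^{m\times D}\) satisfies*
\[
d(Gv,\|v\|_2)\le\varepsilon\|v\|_2\quad\text{for all \(K\)-sparse }v. \tag{14}
\]

*Proof.* (i) Couple \(\xi\) and \(g\) so that \(\mathbb E|\xi-g|\le\varepsilon\). The quantity \(\big||\xi|^p-|g|^p\big|\) is bounded both by \(|\xi-g|\,|g|^{p-1}\) and by \(1+|\xi-g|\). It is therefore at most
\[
\mathbf 1_{\{|g|<\sqrt\varepsilon\}}+|\xi-g|/\sqrt\varepsilon.
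\]
Taking expectations proves (i).

(ii) Fix a unit vector \(v\). On the line, the Wasserstein distance is the \(L_1\) distance between distribution functions. If \(\Psi\) is the Gaussian distribution function, then, for large \(C_0\),
\[
\mathbb E\,d(Gv,1)\le m^{-1/2}\int_{\mathbb R}\sqrt{\Psi(1-\Psi)}\le\varepsilon/8.
\]
By (13), \(d(\cdot,1)\) is \(m^{-1/2}\)-Lipschitz. Gaussian concentration gives
\[
\mathbb P\big(d(Gv,1)>\varepsilon/4\big)\le e^{-m\varepsilon^2/128}.
\]

Choose an \((\varepsilon/4)\)-net of the unit sphere on each support of size \(K\), with at most \((9eD/(\varepsilon K))^K\) points in total. With probability at least \(9/10\), every net point satisfies \(d(Gv,1)\le\varepsilon/4\). On this event, let \(\Delta\) be the maximum of \(d(Gv,1)\) over \(K\)-sparse unit vectors. Approximating on the same support and using both parts of (13) gives
\[
\Delta\le\varepsilon/4+(1+\Delta)\varepsilon/4.
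\]
Hence \(\Delta\le\varepsilon\). ∎

**Lemma 9.** *Let \(r\ge1\) and \(0<\varepsilon\le1/2\). There are \(n>r\), \(V\in\mathbb R^{n\times n}\), and \(U\in\mathbb R^{n\times r}\) of rank \(r\), such that \(\|V\|_{\mathrm{op}}\le3\sqrt n\) and*
\[
d\big(Vz+Uy,\|(z,y)\|_2\big)\le5\varepsilon\quad\text{if }\|(z,y)\|_2\le1,\ \|z\|_1\le\sqrt r, \tag{15}
\]
\[
\|w\|_p^p\ge K_0^{1-q}\|w\|_2^p\quad\text{if }U^Tw=0. \tag{16}
\]
*Here \(K_0=c_1r/\ln(1/\varepsilon)\), and \(c_1\in(0,1]\) is an absolute constant.*

*Proof.* Put \(K=\lceil r/\varepsilon^2\rceil+r\) and \(n=\lceil C_1\varepsilon^{-3}\rceil K\), and let \(G=[V,U]\) be standard Gaussian. For a large absolute constant \(C_1\), Lemma 8(ii) applies with \(m=n\) and \(D=n+r\). The standard estimate
\[
\mathbb P\big(\|G\|_{\mathrm{op}}>\sqrt n+\sqrt{n+r}+u\big)\le e^{-u^2/2}
\]
gives \(\|G\|_{\mathrm{op}}\le3\sqrt n\) with probability at least \(9/10\). We can thus fix \(G\) satisfying this bound, (4), and (14), with \(U\) of rank \(r\).

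Since \(n/r=O(\varepsilon^{-5})\), (16) follows from (4) and (5).

For (15), let \(z'\) retain the \(\lceil r/\varepsilon^2\rceil\) entries of \(z\) of largest magnitude. Then
\[
\|z-z'\|_2^2\le\|z-z'\|_\infty\|z\|_1\le\varepsilon^2\|z\|_1^2/r\le\varepsilon^2.
\]
Apply (14) to \((z',y)\). By (13) and the operator norm bound, the left side of (15) is at most \(\varepsilon+3\varepsilon+\varepsilon\). ∎

We now construct one matrix for which the loss in (7) occurs at all orders \(k\ge s/r\) and for all eliminators.

**Theorem 10.** *There is an absolute constant \(c>0\) with the following property. For every \(p\in(0,1]\), \(\kappa>1\), and integers \(s\ge r\ge1\), there is \(A=[A_1,A_2]\) with \(M<N\) and \(\kappa_s(A)\le\kappa\), such that*
\[
\kappa_k(WA_1)\ge c(\kappa)\left(\frac{rk}s\right)^{1-p/2},\qquad c(\kappa):=\frac{c\,(\kappa-1)}{\ln\big(e\kappa/(\kappa-1)\big)}, \tag{17}
\]
*for every eliminator \(W\) and every integer \(k\ge s/r\).*

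*Proof.* Set
\[
\theta=1-1/\kappa,\qquad\varepsilon=(\theta/100)^2,\qquad\eta=(\kappa-1)/2,\qquad k_0=\lceil s/r\rceil.
\]
Take \(n,V,U\) from Lemma 9, and fix an integer \(L\ge\max\{nk_0,s/\varepsilon^2\}\).

For a large integer \(D\), choose pairwise disjoint subsets \(I_1,\dots,I_n,J_1,\dots,J_n\) of \(\{1,\dots,D\}\), with \(|I_i|=k_0\) and \(|J_i|=L\). Put
\[
u_i=\mathbf 1_{I_i}/\sqrt{k_0},\qquad v_i=\mathbf 1_{J_i}/\sqrt L,\qquad z(x)=(\langle x,u_i\rangle)_{i\le n}.
\]
Let \(\Pi\) be the orthogonal projection of \(\mathbb R^D\) onto the orthogonal complement of all the \(u_i\) and \(v_i\).

Lemma 8(ii) provides \(H\in\mathbb R^{m\times D}\) satisfying (14) with \(K=sL\), where \(m=O(\ln D)\) as \(D\to\infty\) with the other parameters fixed. We choose \(D\) so large that \(M:=nLm<N:=D+r\).

Index the rows of \(A\) by triples \((i,j,l)\) with \(i\le n\), \(j\in J_i\), and \(l\le m\). Define
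\[
(A_1x+A_2y)_{i,j,l}=M^{-1/p}\big[(Vz(x)+Uy)_i+(H\Pi x)_l+\sigma x_j\big], \tag{18}
\]
where \(\sigma^p=\eta\gamma_p\,nL\,s^{q-1}\).

We first check that \(\kappa_s(A)\le\kappa\). Let \((x,y)\) be an \(s\)-sparse unit vector. Then \(\Pi x\) is \(sL\)-sparse, and the Cauchy–Schwarz inequality gives
\[
\|z(x)\|_1\le\sqrt{s/k_0}\le\sqrt r,\qquad\sum_i\langle x,v_i\rangle^2\le s/L\le\varepsilon^2.
\]
Consequently,
\[
\tau^2:=\|z(x)\|_2^2+\|y\|_2^2+\|\Pi x\|_2^2\in[1-\varepsilon^2,1].
\]
For independent uniform indices \(i\) and \(l\), let \(\xi=(Vz(x)+Uy)_i+(H\Pi x)_l\). Couple the two summands independently to Gaussian variables, using (15) and (14). The law of \(\xi\) is then within \(6\varepsilon\) of \(N(0,\tau^2)\), and hence within \(7\varepsilon\) of \(N(0,1)\). By Lemma 8(i),
\[
\big|\mathbb E|\xi|^p-\gamma_p\big|\le2\sqrt{7\varepsilon}\le\gamma_p\theta/8.
\]

The last term of (18) contributes at most \(\sigma^p\|x\|_p^p/(nL)\le\eta\gamma_p\) to \(\|A_1x+A_2y\|_p^p\). Moreover, for each \(i\), it vanishes for at least \(L-s\) indices \(j\in J_i\). Therefore
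\[
(1-\varepsilon^2)(1-\theta/8)\gamma_p\le\|A_1x+A_2y\|_p^p\le(1+\theta/8+\eta)\gamma_p. \tag{19}
\]
The left side is at least \((1-\theta/4)\gamma_p\), and
\[
1+\theta/8+\eta\le1+\tfrac34(\kappa-1)=\kappa(1-\theta/4).
\]
Thus \(\kappa_s(A)\le\kappa\).

Now let \(W\) be an eliminator. Define \(T:\mathbb R^n\to\mathbb R^M\) by \((Tf)_{i,j,l}=M^{-1/p}f_i\). From (18),
\[
A_2=TU,\qquad A_1u_i=TVe_i,\qquad A_1\mathbf 1_{J_i}=\sigma Te_i. \tag{20}
\]
In particular, every row \(w\) of \(WT\) satisfies \(U^Tw=0\). Let \(k\ge k_0\), and write \(\alpha=\alpha_k(WA_1)\) and \(\beta=\beta_k(WA_1)\). There are two cases.

**Case 1** (\(k\le L\)). Each \(u_i\) is a \(k\)-sparse unit vector. Summing over the rows \(w\) of \(WT\) and using Jensen's inequality and Lemma 9, we obtain
\[
\begin{aligned}
\alpha&\le\frac1n\sum_i\|WTVe_i\|_p^p
\le\sum_w\left(\frac{\|V^Tw\|_2^2}n\right)^q\\
&\le3\sum_w\|w\|_2^p
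\le3K_0^{q-1}\sum_w\|w\|_p^p.
\end{aligned} \tag{21}
\]
On the other hand, split \(J_i\) into \(\lceil L/k\rceil\le2L/k\) sets of size at most \(k\). The triangle inequality gives \(\|WA_1\mathbf 1_{J_i}\|_p^p\le2Lk^{q-1}\beta\). By (20),
\[
\sum_w\|w\|_p^p=\sum_i\|WTe_i\|_p^p\le\frac{2nLk^{q-1}\beta}{\sigma^p}=\frac{2\beta}{\eta\gamma_p}\left(\frac sk\right)^{1-q}. \tag{22}
\]
Combining (21) and (22) yields
\[
\kappa_k(WA_1)\ge\frac{\kappa-1}{24}\left(\frac{K_0k}s\right)^{1-q}.
\]
Since \(\ln(1/\varepsilon)\le10\ln(e/\theta)\), this proves (17) with \(c=c_1/240\).

**Case 2** (\(k>L\)). The space \(\mathbb R^n/\mathcal R(U)\) has dimension less than \(n\), so there is \(z\ne0\) with \(Vz\in\mathcal R(U)\). The vector \(x=\sum_iz_iu_i\) is nonzero and has at most \(nk_0\le L\) nonzero entries. By (20), \(WA_1x=0\). Hence \(\kappa_k(WA_1)=\infty\). ∎

For every fixed \(\kappa>1\), Theorems 7 and 10 and the trivial bound \(\kappa_k\ge1\) give
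\[
\sup_{\kappa_s(A)\le\kappa}\ \inf_{WA_2=0}\ \kappa_k(WA_1)\ \asymp_\kappa\ \max\left\{1,\frac{rk}s\right\}^{1-p/2}\qquad(s\ge r+k). \tag{23}
\]
The supremum is over matrices of all sizes with \(r\) dense columns, and the implied constants do not depend on \(p,r,k,s\). If \(\kappa\ge2\) and \(s\le rk\), the left side equals \(\kappa(rk/s)^{1-p/2}\) up to absolute constant factors.

The next result compares the order needed for condition (2) with the order needed for recovery itself.

**Corollary 11.** *For every \(\kappa>1\), there are \(c',C'>0\), depending only on \(\kappa\), such that the following hold.*

*(i) If \(s\ge C'rk\) and \(\kappa_s(A)\le\kappa\), then (2) holds for some eliminator and some \(a\).*

*(ii) If \(r\le s\le c'rk\), there is \(A\) with \(\kappa_s(A)\le\kappa\) for which (2) fails for every eliminator and every \(a\).*

*(iii) If \(s\ge r+C'k\) and \(\kappa_s(A)\le\kappa\), then (1) recovers every \((x,y)\) with \(x\) \(k\)-sparse.*

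*Proof.* For (i), take an integer \(a>(76\kappa)^2\), and put \(C'=2(a+1)\) and \(l=(a+1)k\). Then \(s\ge2rl\ge r+l\). Theorem 7 gives an eliminator with \(\kappa_l(WA_1)\le76\kappa<a^{1-q}\).

For (ii), put \(c'=\min\{1,c(\kappa)^2\}\) and take \(A\) from Theorem 10. For every \(W\) and every admissible \(a\),
\[
\kappa_{(a+1)k}(WA_1)\ge c(\kappa)\sqrt{rk/s}\,(a+1)^{1-q}\ge(a+1)^{1-q}.
\]

For (iii), we use the argument of [5] without eliminating \(y\), with \(a\) as in (i). Let \((x+h,y+h')\) be feasible with \(\|x+h\|_p\le\|x\|_p\), and let \(T_0\) be the support of \(x\). Then \(\|h_{T_0^c}\|_p^p\le\|h_{T_0}\|_p^p\). Split \(T_0^c\), in decreasing order of \(|h_i|\), into sets \(T_1,T_2,\dots\) of size \(ak\), the last possibly smaller. Since \(A_1h+A_2h'=0\),
\[
\|(h_{T_0\cup T_1},h')\|_2^p\le\kappa\sum_{j\ge2}\|h_{T_j}\|_2^p\le\kappa(ak)^{q-1}\|h_{T_0^c}\|_p^p\le\kappa a^{q-1}\|h_{T_0}\|_2^p.
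\]
As \(\kappa a^{q-1}<1\), we get \(h_{T_0}=0\) and \(h'=0\), and then \(h=0\). ∎

Thus, throughout the range \(r+C'k\le s\le c'rk\), there are matrices whose \(p\)-RIP proves exact PSSR although no reduced system satisfies (2).

Finally, we show that Theorem 7 cannot be proved with \(B\), or with any single projection when \(p<1\).

**Proposition 12.** *Let \(r=1\), and fix \(p\), \(s\ge2\), and \(\kappa>1\). Over matrices with \(M<N\) and \(\kappa_s(A)\le\kappa\):*

*(i) \(\kappa_1(BA_1)\) is unbounded;*

*(ii) if \(p<1\), the infimum of \(\kappa_1(WA_1)\) over all projections \(W\) with kernel \(\mathcal R(A_2)\) is unbounded.*

*Proof.* By Lemma 8 and the Gaussian operator norm bound, for large \(n\) there is \(G=[V,V',u]\in\mathbb R^{n\times(2n+1)}\), with \(V,V'\) square, such that \(\|G\|_{\mathrm{op}}\le3\sqrt n\) and
\[
\alpha_s(n^{-1/p}G)\to\gamma_p,\qquad\beta_s(n^{-1/p}G)\to\gamma_p.
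\]
Fix \(\eta\in(0,\gamma_p)\) with \((\gamma_p+\eta)/(\gamma_p-\eta)<\kappa\).

If \(W\) is a projection with kernel \(\mathcal R(A_2)\), then \(WA_1e_j=A_1e_j-y_jA_2\) for some scalars \(y_j\). When \(\kappa_s(A)\le\kappa\), it follows that
\[
\kappa_1(WA_1)\ge\frac1\kappa\left(\frac{1+\max_jy_j^2}{1+\min_jy_j^2}\right)^q. \tag{24}
\]

(i) Given \(R>0\), form \(A\) by appending the row \(\zeta(R,0,\dots,0,1)\) to \(n^{-1/p}G\), where \(\zeta^p(1+R^2)^q=\eta\). Then \(\kappa_s(A)\le\kappa\) for large \(n\). The columns of \(n^{-1/p}G\) tend to zero in Euclidean norm. Hence, for \(W=B\), we have \(y_1\to R\) and \(y_2\to0\). Since \(R\) is arbitrary, (24) proves (i).

(ii) Take \(A=n^{-1/p}[V,V'+\sigma I,u]\), where \(\sigma^p=\eta ns^{q-1}\). The term \(\sigma I\) changes \(\alpha_s\) and \(\beta_s\) by at most \(\eta\), so \(\kappa_s(A)\le\kappa\) for large \(n\).

Every projection in question is \(I-u\varphi^T\) with \(\varphi^Tu=1\), which forces \(\|\varphi\|_2^2\ge1/(9n)\). Its coefficient vector is \(y=(V^T\varphi,\ V'^T\varphi+\sigma\varphi)\). Therefore
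\[
\min_j|y_j|\le3\|\varphi\|_2,\qquad\max_j|y_j|\ge(\sigma/\sqrt n-3)\|\varphi\|_2.
\]
For large \(n\), the right side of (24) is thus at least
\[
\frac1\kappa\left(\frac{(\sigma/\sqrt n-3)^2}{9n+9}\right)^q.
\]
This does not depend on \(\varphi\), and it tends to infinity because \(\sigma\) is proportional to \(n^{1/p}\). ∎

## 4. Final Remark

Formula (23) determines, for every \(p\in(0,1]\), how much of the \(p\)-RIP is lost when the dense variables are eliminated. The sum \(r+k\) of the Euclidean theory becomes the product \(rk\). By Corollary 11, this cost comes from the elimination, since exact recovery still follows from the \(p\)-RIP of order \(r+O(k)\).

We have not determined the sharp dependence on \(\kappa\) as \(\kappa\to1\). In particular, Theorem 7 does not show that the reduced distortion tends to \(1\) when \(\kappa\to1\) and \(s/(rk)\to\infty\). The eliminator is also obtained by a separation argument, and it would be useful to construct it efficiently.
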